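# A Crossing Proof for Strategic Reporting in Revenue-Driven Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Galgana, and Golrezaei show that a user can obtain a near-optimal item from a revenue-driven recommender by a line search that discounts high-revenue features. Their theorem assumes logit purchases, a known linear revenue model, and sensitivity to reported match that exceeds revenue dispersion. It allows item-specific revenue errors that are small relative to the catalog's match gaps. We give a simpler proof under the same assumptions. If every recommendation were poor, the first would have higher linear revenue than the user's best item, and the last would have lower. Concavity prevents a switch between these two kinds of mistake in one grid step. The argument does not solve for an ideal discount or perturb around one. It covers exact and inexact revenue together, and it applies to a coarser grid than the original.

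## 1 Introduction

A recommender that maximizes expected revenue may pass over the product a user likes best. The user can respond by understating the value of features that are profitable to the platform. How much to understate depends on a catalog that the user cannot see.

The main positive result of Alimohammadi, Galgana, and Golrezaei [1, Theorem 3] is that a search over one scalar discount suffices when the platform is sensitive enough to reported match. Their proof solves an implicit equation for an ideal discount. It then cancels two tangent-line estimates at that discount and uses a Lipschitz estimate to move to a nearby grid point.

We ask: *can the guarantee be read directly from the recommendations that the user receives?* It can, by tracking the direction of the platform's mistakes. With no discount, the platform errs toward higher revenue. With the largest discount, it errs toward lower revenue. Two consecutive large mistakes cannot point in opposite directions, so some recommendation is good.

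Theorem 1 recovers both parts of [1, Theorem 3], including its stated number of reports. Its proof, in Appendix B, consists of one chain of inequalities and this crossing argument. We do not revisit the lower bounds or the results on truthful reporting in [1].

## 2 Model

We use the model of [1]. Hard filters play no role in the theorem, so we omit them.

**User and catalog.** The user has preferences $\mathbf s\in\mathcal S:=\prod_{i=1}^d[-S_i,S_i]$, where $S_i>0$. The catalog is a hidden nonempty set $\mathcal X\subseteq\{0,1\}^d$, and item $\mathbf x$ has match $\langle\mathbf s,\mathbf x\rangle$. Given an outside option $m_0$, utility and log purchase probability at match $m$ are

$$u(m)=\log(e^{m_0}+e^m),\qquad \ell(m)=m-u(m).$$

Thus $0<u'<1$, and $\ell'(m)=1/(1+e^{m-m_0})$ is positive and decreasing.

Fix an item $\mathbf x^*$ of largest match. The *gap* of an item $\mathbf y$ is $g(\mathbf y):=\langle\mathbf s,\mathbf x^*-\mathbf y\rangle$, and its *loss* is $u(\langle\mathbf s,\mathbf x^*\rangle)-u(\langle\mathbf s,\mathbf y\rangle)$. Loss is at most gap because $u'<1$. For $\varepsilon>0$, an item is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$. Let $\Delta_\varepsilon$ be the least gap of a catalog item that is not $\varepsilon$-optimal, or $+\infty$ if there is none.

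**Reports and platform response.** Revenue per purchase is

$$R(\mathbf x)=R_0(\mathbf x)+\delta_{\mathbf x},\qquad R_0(\mathbf x)=p_0+\langle\mathbf p,\mathbf x\rangle,$$

where $p_0>0$ and $\mathbf p\in\mathbb R_+^d$ are known to the user. The errors satisfy $|\delta_{\mathbf x}|\le\bar\delta<r_{\min}:=\min_{\mathbf x\in\mathcal X}R_0(\mathbf x)$. Given a report $\hat{\mathbf s}\in\mathcal S$, the platform recommends a catalog item maximizing

$$\log R(\mathbf x)+\ell(\langle\hat{\mathbf s},\mathbf x\rangle),$$

with ties broken arbitrarily. We write

$$P:=\|\mathbf p\|_1,\qquad \rho:=\max_i\frac{p_i}{p_0S_i},\qquad \Lambda:=\log\frac{r_{\min}+\bar\delta}{r_{\min}-\bar\delta}.$$

Exact linear revenue is the case $\bar\delta=0$, in which $\Lambda=0$.

## 3 Strategic expressive reporting

### 3.1 The line search and its guarantee

As in [1], the user has an upper bound $\bar m_*$ on the reported match of $\mathbf x^*$ under the reports below, and sets $\bar\ell':=\ell'(\bar m_*)$. The procedure is that of [1], with the spacing left as a parameter.

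> **Algorithm 1: Line search with spacing $\eta>0$**
>
> 1. Set $\alpha:=1-\rho/\bar\ell'$ and $C:=1/(p_0\bar\ell')$.
> 2. Choose $0=c_1<\dots<c_T\le C$ with all $c_{t+1}-c_t\le\eta$ and $C-c_T\le\eta$.
> 3. For each $t$, report $\alpha\mathbf s-c_t\mathbf p$ and receive an item $\mathbf y_t$.
> 4. Output the received item of highest utility.

**Theorem 1.** *Suppose $\bar\ell'>\rho$. Every report of Algorithm 1 lies in $\mathcal S$, and the output has gap, and hence loss, at most*

$$\tau:=\frac{\eta P}{\alpha}+\frac{\Lambda}{\alpha\bar\ell'}.\tag{1}$$

*In particular, the output is $\varepsilon$-optimal if either*

1. *$\bar\delta=0$ and $\eta P\le\alpha\varepsilon$; or*
2. *$\alpha\bar\ell'\Delta_\varepsilon>\bar\ell'\eta P+\Lambda$.*

*For $P>0$, the multiples of $\eta=\alpha\varepsilon/P$ in $[0,C]$ form a grid with*

$$T\le 1+\frac{P}{p_0\,\varepsilon\,(\bar\ell'-\rho)}.\tag{2}$$

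The idea is to compare each recommended item with a fictitious upgrade that has the same linear revenue and the match of $\mathbf x^*$. If an item with a large gap is recommended, its upgrade beats $\mathbf x^*$ by enough to stay ahead at the next grid point. At any fixed discount, however, the score of an upgrade is a concave function of its revenue. Upgrades on both sides of $\mathbf x^*$ therefore cannot beat it at once.

### 3.2 Recovering the original statement

For $P>0$, the spacing in [1] is $\eta_0=\alpha\bar\ell'\varepsilon/(2P)$. The theorem there asserts $\varepsilon$-optimality when $\bar\delta=0$, and also when

$$\alpha\bar\ell'\Delta_\varepsilon>2\eta_0P+\Lambda=\alpha\bar\ell'\varepsilon+\Lambda.\tag{3}$$

For every $\eta\le\alpha\varepsilon/P$, the first hypothesis gives case 1 of Theorem 1, and (3) gives case 2. This range includes $\eta_0$ because $\bar\ell'<1$. Both assertions therefore hold for the original grid and for the coarser grid counted in (2).

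For $P=0$, take $\eta>C$. The algorithm then sends one truthful report, and case 2 reads $\bar\ell'\Delta_\varepsilon>\Lambda$, which is the condition used for this case in [1].

## 4 What does the crossing argument save?

**Steps that disappear.** The proof in [1] finds $c^*$ satisfying

$$c^*\,\ell'(\langle\alpha\mathbf s-c^*\mathbf p,\mathbf x^*\rangle)=1/R_0(\mathbf x^*).$$

It linearizes both terms of the score at $\mathbf x^*$, cancels the revenue terms, and bounds the change in both competing scores when $c^*$ is rounded. It also treats $\mathbf p=\mathbf 0$ separately. Our proof has none of these steps. Existence comes from picking the last index at which a finite sequence exceeds a threshold. We retain from [1] the check that reports are admissible, the error allowance $\Lambda$, and the reliance on concavity of $\log$ and $\ell$.

**The number of reports.** Theorem 3 of [1] states a count of the order in (2). The last line of its proof has an additional factor $1/\bar\ell'$, which reflects the size of a grid with spacing $\eta_0$. The factor comes from the Lipschitz estimate. Our comparison uses monotonicity instead, so the coarser grid attains the stated count without strengthening (3).

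## Appendix contents

- Appendix A: Related work.
- Appendix B: Proofs.

## A Related work

**Strategic users and revenue-driven platforms.** The model, the algorithm, and the guarantee are due to [1], which contains the only earlier proof known to us. Our contribution is the argument and the coarser spacing that it permits. In a related setting, Dawkins, Han, and Xu [3] characterize the value function that a buyer should imitate when a seller optimizes prices against it.

**Bracketing and log-concave demand.** The individual tools are standard. Finding adjacent points with opposite labels is the one-dimensional case of Sperner's lemma, a discrete counterpart of the intermediate value argument in [1]. Jain and Vazirani [4] use two nearby Lagrange multipliers whose solutions bracket a target, and then combine those solutions. Here the bracketing pair yields a contradiction. Single-peaked profit under log-concave demand is classical; see [2] for background on log-concavity. One-sided comparison with a neighboring grid price is familiar from posted pricing [5]. The proof below invokes no result from these papers.

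## B Proofs

### B.1 Proof of Theorem 1

**Proof overview.** We suppose that all gaps exceed $\tau$. Inequality (5) then shows that the upgrade of each recommendation beats $\mathbf x^*$ for a full grid step. This is incompatible with the shape of the score at the two ends of the search and at a crossing.

*Proof.* We have $0<\alpha\le1$. The reports are admissible because, for $c\in[0,C]$,

$$|\alpha s_i-cp_i|\le\alpha S_i+(\rho/\bar\ell')S_i=S_i.$$

Put $a:=\alpha\langle\mathbf s,\mathbf x^*\rangle$, $r_*:=\langle\mathbf p,\mathbf x^*\rangle$, and $r_t:=\langle\mathbf p,\mathbf y_t\rangle\in[0,P]$. The first report gives $\mathbf x^*$ the match $a$, so $a\le\bar m_*$ and $\ell'\ge\bar\ell'$ on $(-\infty,a]$. For $c,r\ge0$, define the score of an upgrade by

$$H_c(r):=\log(p_0+r)+\ell(a-cr).$$

This function is concave in $r$ and nonincreasing in $c$.

**A poor recommendation has a winning upgrade.** Suppose that $g(\mathbf y_t)>\tau$ for every $t$. Fix $t$ and $c\in[c_t,c_t+\eta]$. By (1) and $(c-c_t)r_t\le\eta P$, the reported match of $\mathbf y_t$ in round $t$ satisfies

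$$m_t:=a-\alpha g(\mathbf y_t)-c_tr_t<(a-cr_t)-\Lambda/\bar\ell'.\tag{4}$$

Consequently,

$$H_c(r_t)\;>\;\log(p_0+r_t)+\ell(m_t)+\Lambda\;\ge\;H_{c_t}(r_*)\;\ge\;H_c(r_*).\tag{5}$$

The first inequality follows from (4) and $\ell'\ge\bar\ell'$. The second holds because the platform chose $\mathbf y_t$ when $\mathbf x^*$ was available, and all values of $\log(R/R_0)$ lie in the interval $[\log(1-\bar\delta/r_{\min}),\,\log(1+\bar\delta/r_{\min})]$ of length $\Lambda$. The third is monotonicity in $c$.

**The crossing.** The function $H_0$ is increasing, so (5) with $t=1$ and $c=0$ gives $r_1>r_*$. The function $H_C$ is nonincreasing, since $H_C'\le1/p_0-C\bar\ell'=0$. Hence (5) with $t=T$ and $c=C$ gives $r_T<r_*$.

Take the last $t$ with $r_t>r_*$. Then $t<T$ and $r_{t+1}\le r_*<r_t$. At $c=c_{t+1}$, inequality (5) applies to both $t$ and $t+1$, so

$$H_c(r_*)<\min\{H_c(r_{t+1}),\,H_c(r_t)\}.$$

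This contradicts the concavity of $H_c$. Some received item therefore has gap at most $\tau$, and so does the output.

In case 1 we have $\tau\le\varepsilon$, and in case 2 we have $\tau<\Delta_\varepsilon$. Either makes the output $\varepsilon$-optimal. Finally, the multiples of $\eta$ in $[0,C]$ number at most $1+C/\eta$, which is (2) for $\eta=\alpha\varepsilon/P$. $\square$

### B.2 Grids that omit zero

The algorithm in [1] does not say whether its grid contains $0$. For its spacing $\eta=\eta_0$, the conclusion also holds when $0<c_1\le\eta_0$. Here we take $\bar m_*$ to be valid for all $c\in[0,C]$, as the proof in [1] does.

Suppose that $\bar\delta=0$ or (3) holds, and that no received item is $\varepsilon$-optimal. Then $\alpha\bar\ell'g(\mathbf y_t)>\eta_0P+\Lambda$ for all $t$. In particular, all gaps exceed $\tau$ and (5) holds. Using $\bar\ell'\le\ell'\le1$ on $(-\infty,a]$, we also obtain

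$$H_0(r_1)\ge\log(p_0+r_1)+\ell(m_1)+\alpha\bar\ell'g(\mathbf y_1)>H_{c_1}(r_*)+\eta_0P\ge H_0(r_*).$$

Thus $r_1>r_*$, and the rest of the crossing argument gives the same contradiction.
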